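# Exact asymptotic minimax estimation of density matrices under KL loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting minimax KL loss (relative entropy) for estimating an $m\times m$ density matrix from $N$ copies, with arbitrary joint measurements allowed, as $m\to\infty$ and $N/m^2\to c\in(0,\infty)$. In this regime the matrix problem reduces to estimating one nonnegative number through an explicit noisy channel. The channel gives the limiting mean overlaps between the true and optimally estimated eigenvectors, and the optimal error for every limiting spectrum. Maximizing that error over spectra gives a function $\Phi(c)$ which matches the minimax error up to an additive $o(1)$ as $m\to\infty$, uniformly over $N\ge m$. No assumption is made on the rank or the eigenvalues. At fixed $c$, a leave-one-out smoothing rule attains the limit without knowing the spectrum. As $c\to0$ we find $\Phi(c)=\log\frac1c-\log\log\frac1c-1+o(1)$, and this value is attained by an add-constant estimator with constant $-mc\log c$.

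## Introduction

How well can a distribution be estimated when there are about as many observations as parameters? Paninski (*1*) studied this question for distributions on $m$ points under KL loss, where the heavily sampled case had been settled by Braess and Sauer (*2*). He compared smoothed histograms with Bayesian lower bounds, observed numerically that the two agree within a factor of two, and proposed the add-constant parameter $-c\log c$ when the number $c$ of observations per parameter is small.

We take up the noncommutative form of the question. The unknown is a density matrix $\rho$ on $\mathbb C^m$, that is, a distribution $p$ together with an unknown orthonormal basis. An estimator measures $\rho^{\otimes N}$ and reports a density matrix $\hat\rho$. The minimax error is
$$R_{N,m}=\inf_{\hat\rho}\sup_\rho E\,D(\rho\|\hat\rho),\qquad D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma),$$
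where the infimum includes the choice of measurement. If the basis is known, this is the problem of (*1*). Otherwise the relevant ratio is $c=N/m^2$.

The order of the sample complexity is known for trace distance and fidelity (*3–5*). For KL loss $\epsilon$, Flammia and O'Donnell (*6*) show that $m^2/\epsilon$ copies suffice up to logarithmic factors. There are also minimax results for non-adaptive measurements (*7*), for $m=2$ (*8*), and for pure states (*9*). None of these identifies the error for large mixed states at a given $c$. Our aim is to compute it.

The answer is as follows. Let $\mu$ be a probability law on $[0,\infty)$ with finite mean; it describes the rescaled eigenvalues $Np_i/m$. For $\operatorname{Im}z>0$, define $\zeta=\zeta(z)$ in the upper half-plane, and then a decreasing function $\ell$ on $(0,1)$, by
$$z=\zeta+\int\frac{\tau}{\zeta-\tau}\,d\mu(\tau),\qquad \exp\int_0^1\frac{dt}{z-\ell(t)}=\frac{z+1}{\zeta}.\tag{1}$$
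Draw $\tau\sim\mu$ and pass it through the channel $\tau\to X\to S$ given, for almost every $s\in(0,1)$, by
$$E\Big[\frac1{z-X}\,\Big|\,\tau\Big]=\frac1{\zeta(z)-\tau},\qquad P(S\le s\mid\tau,X)=1_{\{X>\ell(s)\}}\exp\Big(-\int_s^1\frac{dt}{X-\ell(t)}\Big).\tag{2}$$
Proposition 2 shows that these objects exist and are unique. With $\delta(x,y)=x\log(x/y)-x+y$, put
$$\mathcal B(\mu)=E\,\delta\big(\tau,E[\tau\mid S]\big),\qquad \Phi(c)=\frac1c\max_{\mu:\ \int\tau\,d\mu\le c}\mathcal B(\mu).\tag{3}$$
Our main result, Proposition 3, is that **$R_{N,m}\to\Phi(c)$ whenever $m\to\infty$ and $N/m^2\to c\in(0,\infty)$.**

Several ingredients come from earlier work. The measurement is Keyl's (*10*), analyzed further in (*4, 11, 12*); its moments are computed by Clebsch–Gordan methods in (*12*). For bounded rescaled spectra, (1) is Biane's limit shape (*13*). Formula (2) plays the role that the Ledoit–Péché overlap formula (*14*) plays for sample covariance matrices. The smoothing rule adapts the Good–Turing idea (*15*), and the comparison with an oracle who knows $p$ follows (*16*).

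## Upper bounds

We first turn the error of a class of estimators into the error of a classical prediction problem. Throughout, $m\ge2$, $n=N+1$, and $H$ is Shannon entropy.

We use standard representation theory (*17*). For a partition $\lambda$ of $N$ with at most $m$ rows, let $(\pi_\lambda,V_\lambda)$ be the irreducible representation of $GL_m$. It has dimension $d_\lambda$, character $s_\lambda$, unit highest-weight vector $v_\lambda$, and generators $\mathcal E_{ab}$ corresponding to the matrix units $e_{ab}$. By Schur–Weyl duality, $\rho^{\otimes N}$ is the direct sum over $\lambda$ of $f_\lambda$ copies of $\pi_\lambda(\rho)$, where $f_\lambda$ counts standard tableaux.

Put $l_j=\lambda_j-j+1$. The operator $\Omega=\sum\mathcal E_{ab}\otimes e_{ba}$ on $V_\lambda\otimes\mathbb C^m$ equals $\sum_jl_j\Pi_j$, where $\Pi_j$ projects on the summand $V_{\lambda+\varepsilon_j}$ obtained by adding a box to row $j$. Summands whose weight is not nonincreasing are zero. Weyl's dimension formula gives
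$$F_\lambda(u):=\prod_{j=1}^m\Big(1+\frac1{u-l_j}\Big)=1+\sum_j\frac{d_{\lambda+\varepsilon_j}/d_\lambda}{u-l_j}=1+\operatorname{tr}_{\mathbb C^m}(u-\Omega)^{-1}.\tag{4}$$
Dually, the partial transpose $\tilde\Omega=\sum\mathcal E_{ab}\otimes e_{ab}$ has eigenvalues among $h_j=\lambda_j+m-j$. The partial traces of its spectral projections are the scalars
$$\beta_j=\frac{d_{\lambda-\varepsilon_j}}{d_\lambda}=\prod_{i\ne j}\Big(1-\frac1{h_j-h_i}\Big),\qquad\sum_j\beta_j=m.$$

Keyl's measurement returns a pair $(\lambda,U)$, with $U$ unitary, having density $f_\lambda d_\lambda\langle v_\lambda,\pi_\lambda(U^\dagger\rho U)v_\lambda\rangle$ against Haar measure. Our estimators are
$$\hat\rho=\frac{U\operatorname{diag}(y_1,\dots,y_m)U^\dagger}{\sum_ky_k},\qquad y_k=y_k(\lambda).$$
Their error depends only on the spectrum, so take $\rho=\operatorname{diag}(p)$.

Prepare an extra copy, labeled $0$, in the basis state $e_I$, where $I\sim p$ is independent of $\lambda$. The sum of swaps $\sum_{i\le N}(0\,i)$ acts as $\Omega$ in each block, and we denote it by $\Omega$ too. Measuring it gives a value $l_J$. Then draw $K\ge J$ according to $P(K\le k\mid\lambda,I,J)=\Psi_k(l_J)$, where
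$$\Psi_k(x)=1_{\{x>l_{k+1}\}}\prod_{i>k}\Big(1-\frac1{x-l_i+1}\Big),\qquad\Psi_m=1.$$
We claim that
$$E\big[|U_{ik}|^2\mid\lambda\big]=P(K=k\mid\lambda,I=i).\tag{5}$$

To see this, let $Q_k$ project on the first $k$ coordinates, and put $w_j^{(k)}=\operatorname{tr}\Pi_j(v_\lambda v_\lambda^\dagger\otimes Q_k)$. The $GL_k$-module $W$ generated by $v_\lambda$ has highest weight $(\lambda_1,\dots,\lambda_k)$ and is killed by $\mathcal E_{ab}$ for $a\le k<b$. So $\Omega$ acts on $W\otimes\mathbb C^k$ as its $GL_k$ counterpart, and (4) gives
$$1+\sum_j\frac{w_j^{(k)}}{u-l_j}=\prod_{j\le k}\Big(1+\frac1{u-l_j}\Big).\tag{6}$$
Comparing residues yields $w_j^{(k)}=\Psi_k(l_j)d_{\lambda+\varepsilon_j}/d_\lambda$. By Schur's lemma, the Haar average of the conjugates of $d_\lambda v_\lambda v_\lambda^\dagger\otimes Q_k$ is therefore $\sum_j\Psi_k(l_j)\Pi_j$. Taking the trace against $\pi_\lambda(\rho)\otimes e_{ii}$ proves (5).

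Define
$$q_k=P(K=k\mid\lambda),\qquad B_N(p)=E\,H(q)-H(p).$$
By (5), $q$ is the image of $p$ under a doubly stochastic matrix, and
$$E\,D(\rho\|\hat\rho)=E\log\frac{p_I\sum_ky_k}{y_K}=B_N(p)+E\,D\Big(q\,\Big\|\,\frac{y}{\sum_k y_k}\Big).\tag{7}$$
Thus an oracle who knows $p$ achieves $B_N(p)$. Writing $x_k=nq_k$ and removing the normalization with $\log t\le t-1$, as in (*1*), we obtain
$$E\,D(\rho\|\hat\rho)\le B_N(p)+\frac1nE\sum_k\delta(x_k,y_k).\tag{8}$$

Three further facts will be used. First, given $I$, one swap has mean $p_I$ and a product of two distinct swaps has mean $p_I^2$. Hence
$$E[l_J\mid I]=Np_I,\qquad\operatorname{Var}(l_J\mid I)\le N.\tag{9}$$

Second, after averaging over $I$, the extra copy is simply copy $N+1$. Measuring the commuting operators $\Omega_t=\sum_{i<t}(i\,t)$ produces a growing sequence of diagrams $\lambda^{(t)}$. The value of $\Omega_t$ is the content (column minus row) of box $t$, and every path ending at $\nu$ has probability $s_\nu(p)$ (*18*). So, given $\lambda^{(t)}=\nu$ and all later diagrams, box $t$ lies in row $j$ with probability
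$$f_{\nu-\varepsilon_j}/f_\nu=h_j(\nu)\beta_j(\nu)/t,\tag{10}$$
by the Frobenius formula for $f_\nu$. This does not depend on $p$.

Third, $\lambda^{(t)}$ has the law of the RSK shape of $t$ independent letters drawn from $p$. By Greene's theorem (*19*), the sum of its first $k$ rows is the largest total length of $k$ disjoint weakly increasing subsequences.

### Large eigenvalues; a Laplace-type rule

A worst-case analysis must allow eigenvalues much larger than $1/m$. We control them with the weights
$$g_k=\lambda_k+m-k+1=l_k+m.$$
Note that $\delta(x,y)$ is the integral of $|a-x|/a$ over $a$ between $x$ and $y$. Let $\delta_L(x,y)$ be the part of this integral over $a>L$. In terms of the convex function $\varphi_L(x)=\int_L^\infty(x-a)_+\,da/a$,
$$\delta_L(x,y)=\varphi_L(x)-x\log_+(y/L)+(y-L)_+.$$

**Lemma 1.** *Let $A>0$, $L=Am$ and $\Delta=\sum_i\varphi_L(np_i)-E\sum_k\varphi_L(x_k)$. For every $p$, we have $\Delta\ge0$ and*
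$$\Delta+E\sum_k\delta_L(x_k,g_k)\le(2n+m^2)/A.$$

Nonnegativity holds because $p$ majorizes $q$. The left side of the inequality equals
$$\sum_i\varphi_L(np_i)-nE\log_+(g_K/L)+E\sum_k(g_k-L)_+.$$
For $k>j$ we have $P(K=k\mid\lambda,J=j)\le1/(g_j-g_k+1)$. Since $\log_+(\cdot/L)$ is $1/L$-Lipschitz, replacing $g_K$ by $g_J$ costs at most $nm/L=n/A$.

Let $\nu=\lambda+\varepsilon_J$, so that $g_J=h_J(\nu)$. The function $\psi(x)=x\log_+(x/L)=\varphi_L(x)+(x-L)_+$ is convex. Use (10), and then Jensen's inequality for $\tilde\Omega$ in the vectors $v_\nu\otimes e_k$, in which its mean is $\nu_k$. This gives
$$nE[\log_+(g_J/L)\mid\nu]=\sum_j\beta_j(\nu)\psi(h_j(\nu))\ge\sum_k\psi(\nu_k).$$
By Greene's theorem $\nu$ majorizes the letter counts, so $E\sum\varphi_L(\nu_k)\ge\sum\varphi_L(np_i)$. What remains is the mean of
$$\sum_k\big[(g_k-L)_+-(\nu_k-L)_+\big]\le m\,\#\{k:g_k>L\}\le\frac{\sum_kg_k}A\le\frac{n+m^2}A.\qquad\square$$

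### Leave-one-out smoothing

Let $T_\lambda$ be the conditional law of $l_J$, the content of the next box, given $\lambda$. Writing $T_\lambda[\cdot]$ for integration, the oracle's weights satisfy $q_1+\dots+q_k=T_\lambda[\Psi_k]$.

The law $T_\lambda$ depends on $p$. We replace it by the law $C_\lambda$ of the content of the *last* box, which puts mass $f_{\lambda-\varepsilon_j}/f_\lambda$ at $l_j-1$. Let $\hat q$ be a nonincreasing probability vector minimizing
$$\sum_k\big|\hat q_1+\dots+\hat q_k-C_\lambda[\Psi_k]\big|;$$
this is a linear program. Given $A\ge2$ and $L=Am$, take
$$y_k=\begin{cases}g_k,&g_k>2L,\\ \text{the point of }[m/A,\,4L]\text{ nearest to }n\hat q_k,&g_k\le2L.\end{cases}\tag{11}$$

## Lower bounds

As in (*1*), we bound the worst case by a Bayesian average. Our prior is the uniform law on matrices with spectrum $p$, and we must show that no other measurement improves on $B_N(p)$. Optimality results for highest-weight measurements appear in (*20*) for qubits, in (*9*) for pure states, and in (*11*) for large deviations. We prove the version needed here.

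**Lemma 2.** *Let $\omega$ be a density matrix on $V_\lambda$, let $Q$ be an orthogonal projection of rank $k$ on $\mathbb C^m$, and put $w_j=\operatorname{tr}\Pi_j(\omega\otimes Q)$. If $a_1\ge\dots\ge a_m$, then $\sum_ja_jw_j\le\sum_ja_jw_j^{(k)}$.*

We start with a transposition identity familiar from the theory of Yangians (*21*). Write $(u-\Omega)^{-1}=\sum M_{ab}\otimes e_{ba}$. This operator commutes with $GL_m$, so
$$[\mathcal E_{ab},M_{ij}]=1_{\{b=i\}}M_{aj}-1_{\{a=j\}}M_{ib}.$$
The resolvent equation reads $uM_{ib}-\sum_a\mathcal E_{ab}M_{ia}=1_{\{i=b\}}$. Reordering the products and using (4) gives
$$(u+m)M_{ib}-\sum_aM_{ia}\mathcal E_{ab}=1_{\{i=b\}}F_\lambda(u).$$
Thus the partial transpose of $(u-\Omega)^{-1}$ is $F_\lambda(u)(u+m-\tilde\Omega)^{-1}$. Taking the trace of the resolvent against $\omega\otimes(1-Q)$, whose partial transpose is positive, we find $\tilde w_j\ge0$ such that
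$$1+\sum_j\frac{w_j}{u-l_j}=F_\lambda(u)\Big(1-\sum_j\frac{\tilde w_j}{u-l_j+1}\Big).$$

Multiply by $\prod_j(u-l_j)$ to get a monic polynomial of degree $m$. The left side shows, by interlacing, that its roots $z_1\ge\dots\ge z_m$ are real and satisfy $z_j\le l_j$. The right side shows that $z_j\ge l_j-1$. Zero weights are covered by continuity of roots. Therefore
$$1+\sum_j\frac{w_j}{u-l_j}=\prod_j\Big(1+\frac{t_j}{u-l_j}\Big),\qquad t_j=l_j-z_j\in[0,1],\quad\sum_jt_j=k.$$

Regard this identity as defining $w$ from $t$. Let $i$ be the first index with $t_i<1$ and $j$ the last with $t_j>0$. If $i<j$, move mass from $t_j$ to $t_i$. The product then changes at rate
$$(z_i-z_j)\frac{\prod_{s\ne i,j}(u-z_s)}{\prod_s(u-l_s)}.$$
Since $(l_s-z_{s'})/(l_s-l_{s'})\ge0$ for $s'\ne s$, the residue at $l_s$ is nonnegative for $s\le i$, nonpositive for $i<s\le j$, and zero for $s>j$. The residues sum to zero, so $\sum a_sw_s$ does not decrease. After finitely many such moves $t=(1,\dots,1,0,\dots,0)$, which is (6). $\square$

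Now take any measurement. Since $\rho^{\otimes N}$ is block diagonal, we may suppose that $\lambda$ is observed as well. The likelihood of an outcome is then proportional to $\operatorname{tr}\omega\pi_\lambda(\rho)$ for some density matrix $\omega$. By Schur's lemma, the posterior mean $\bar\rho$ satisfies
$$\operatorname{tr}Q\bar\rho=\sum_ja_j\operatorname{tr}\Pi_j(\omega\otimes Q),\qquad a_j=\frac{s_{\lambda+\varepsilon_j}(p)/d_{\lambda+\varepsilon_j}}{s_\lambda(p)/d_\lambda}.$$
Sra (*22*) proved that $s_\nu(p)/d_\nu\ge s_{\nu'}(p)/d_{\nu'}$ for $p\ge0$ whenever $\nu$ majorizes $\nu'$. So $a_j$ is nonincreasing on the indices with $\Pi_j\ne0$, and Lemma 2 gives
$$\operatorname{tr}Q\bar\rho\le\sum_ja_jw_j^{(k)}=q_1+\dots+q_k.$$
Taking $\omega=v_\lambda v_\lambda^\dagger$ and coordinate projections $Q$ shows that $q$ is nonincreasing. In general, the inequality says that $q$ majorizes the spectrum of $\bar\rho$, whose entropy is therefore at least $H(q)$. The posterior loss of a report $\sigma$ is this entropy, minus $H(p)$, plus $D(\bar\rho\|\sigma)\ge0$.

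Together with (7), this proves that **$B_N(p)$ is the minimax error among states with spectrum $p$**. In particular,
$$R_{N,m}\ge\sup_pB_N(p).\tag{12}$$

One explicit case will be useful. Let $p$ be uniform on $r<m$ points, so that $l_m=1-m$ and $J\le r$. Averaging $\Omega$ over the extra copy gives the scalar $N/r$ on the support of $\rho^{\otimes N}$. By Jensen's inequality,
$$q_m=E\Big[\frac1{l_J+m}\,\Big|\,\lambda\Big]\ge\frac r{N+mr}.$$
Thus every $q_k$ lies in $[r/(N+mr),\,1/r]$. Bounding the concave function $-t\log(rt)$ below by its chord on this interval, and summing over $k$, yields
$$R_{N,m}\ge\frac{r(m-r)}{N+r(m-r)}\log\frac{N+mr}{r^2}.\tag{13}$$

## Asymptotic analysis

In Propositions 1–3, $m\to\infty$ and $N/m^2\to c\in(0,\infty)$. We repeatedly use two elementary facts. Uniformly bounded concave functions on $(0,1)$ have pointwise convergent subsequences, and along such subsequences their derivatives converge wherever the limit is differentiable.

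**Proposition 1.** *For each $A\ge2$, the estimator (11) satisfies*
$$\limsup_{m\to\infty}\ \sup_\rho\big[E\,D(\rho\|\hat\rho)-B_N(p)\big]\le C\,\frac{\log A}A,$$
*where $p$ is the spectrum of $\rho$ and $C$ depends only on $c$.*

The main step is to show that the next box and the last box have nearly the same conditional law. All estimates in this proof are uniform in $p$.

*Resolvents.* Fix a nonreal $z$. Put $G(x)=1/(z-x/m)$ and $\gamma_t=C_{\lambda^{(t)}}[G]$. The expansion $1/F_\lambda(u)=1-\sum_j\beta_j/(u+m-h_j)$, together with (10), gives Kerov's identity (*23*):
$$\frac{z+1}{F_\lambda(mz)}=z-\frac N{m^2}\gamma_N.\tag{14}$$
Both sides are bounded. Adding a box in row $j$ multiplies the left side by $1-(mz-l_j)^{-2}$, so $\gamma_N,\gamma_{N+1},\gamma_{N+2}$ differ by $O(m^{-2})$. Also, $\gamma_t$ is the conditional mean of $G(\Omega_t)$ given $\lambda^{(t)}$ and the later diagrams. Consequently
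$$E\,G(\Omega_{N+1})\overline{\gamma_N}\quad\text{and}\quad E\,G(\Omega_{N+1})\overline{G(\Omega_{N+2})}$$
both equal $E|\gamma_N|^2+O(m^{-2})$.

Let $\Gamma=\operatorname{tr}_0[\rho_0G(\Omega)]$, an operator on the first $N$ copies. Let $\langle\cdot\rangle$ denote averaging, in the state $\rho$, over all copies other than $0$. Deleting the swap of copies $N+1$ and $N+2$ from $\Omega_{N+2}$ changes $G(\Omega_{N+2})$ by $O(1/m)$ in norm. After this deletion, the two copies can be averaged separately. Hence
$$\langle\Gamma\Gamma^\dagger\rangle=E|\gamma_N|^2+O(1/m).\tag{15}$$
Since $T_\lambda[G]$ is the mean of $\Gamma$ given $\lambda$, Cauchy–Schwarz gives $E|T_\lambda[G]|^2\le\langle\Gamma\Gamma^\dagger\rangle$. Expanding the square,
$$E\big|T_\lambda[G]-C_\lambda[G]\big|^2=O(1/m).\tag{16}$$

*Weights.* Linear combinations of the functions $1/(z-x)$ are dense in $C_0[-1,\infty)$. So (16) implies that the rescaled laws $T_\lambda$ and $C_\lambda$ become close in mean, uniformly over any compact family of test functions in that space.

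Fix $\eta>0$ and, for $k<m$, put
$$\Psi_k^\eta(x)=\Psi_k(x)\min\{1,(x-l_{k+1})_+/(\eta m)\}.$$
The $l_i$ are distinct integers, so for $x>l_{k+1}$,
$$0\le\Psi_k'(x)\le\sum_{i>k}\frac1{(x-l_i)(x-l_i+1)}\le\frac1{x-l_{k+1}},\qquad1-\Psi_k(x)\le\frac m{x-l_{k+1}}.\tag{17}$$
Also $l_{k+1}\le N/k$. Therefore the functions $1-\Psi^\eta_k(m\,\cdot)$ with $k\ge\eta m$ are $2/\eta$-Lipschitz and vanish uniformly at infinity, so they lie in a fixed compact family. For each $x$, at most $\eta m+1$ indices have $\Psi_k^\eta(x)\ne\Psi_k(x)$. Letting $m\to\infty$ and then $\eta\to0$, we obtain
$$\frac1m\sum_kE\big|T_\lambda[\Psi_k]-C_\lambda[\Psi_k]\big|\to0.$$
The vector $q$ is feasible in the program defining $\hat q$. Hence the partial sums of $q$ and $\hat q$, interpolated as concave functions of $k/m$, have mean $L^1$ distance tending to zero. By the facts on concave functions,
$$(n\hat q_k-x_k)/m\to0\quad\text{in probability, for $k$ uniform and independent of $\lambda$.}\tag{18}$$

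*Loss.* We split the sum in (8) into three groups of indices.

If $g_k>2L$, then $\delta(x_k,y_k)\le2\delta_L(x_k,g_k)$. Indeed, $\delta$ and $\delta_L$ agree unless $x_k<L$. In that case the integral of $1-x_k/a$ over $[x_k,L]$ is at most its integral over $[L,2L]$.

If $g_k\le2L$ and $x_k>4L$, then $\delta_L(x_k,g_k)\ge\delta(x_k,2L)\ge x_k/6$. Since $m/A\le y_k<x_k$,
$$\delta(x_k,y_k)\le x_k\log(2A^2)+\delta(x_k,2L)\le\big(1+6\log(2A^2)\big)\delta_L(x_k,g_k).$$

For the remaining indices, $(x_k,y_k)/m$ lies in $[0,4A]\times[1/A,4A]$, where $\delta$ is uniformly continuous. If $n\hat q_k$ equaled $x_k$, each term would be at most $m/A$. By (18), their expected sum is at most $m^2/A+o(m^2)$. Lemma 1 bounds the first two groups, which completes the proof. $\square$

We next identify the limiting behavior of the eigenvectors. Let $\mu_m$ be the empirical law of the numbers $Np_i/m$.

**Proposition 2.** *Equations (1) and (2) determine a unique law of $(\tau,X,S)$ for each $\mu$ with finite mean, and $S$ is uniform on $(0,1)$. If $\mu_m\to\mu$ weakly, then for every bounded continuous $h$,*
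$$\frac1m\sum_{i,k}E|U_{ik}|^2\,h\Big(\frac{Np_i}m,\frac km\Big)\to E\,h(\tau,S).$$
*Moreover, $x_{\lceil sm\rceil}/m\to\xi(s):=E[\tau\mid S=s]$ in probability, for almost every $s$.*

The laws $\mu_m$ are always tight, and their limits have mean at most $c$. Conversely, every such law is a limit: discretize it by lower quantiles, rescale by $N/(cm^2)$, and add the leftover mass to $p_1$. So existence will follow from convergence. By uniqueness, proved below, we may pass to subsequences freely.

*The diagram.* Changing one letter changes $\lambda_1+\dots+\lambda_k$ by at most one, by Greene's theorem. This sum therefore has variance at most $N$. Along a subsequence, the partial sums divided by $m^2$ converge in probability to a deterministic concave function. Hence $l_{\lceil sm\rceil}/m\to\ell(s)$ in probability, at the continuity points of a strictly decreasing function $\ell$.

Define $\zeta$ from this $\ell$ by the second equation of (1). For $\operatorname{Im}z>0$, (14) gives $\gamma_N\to\gamma:=(z-\zeta)/c$ in probability, and $\operatorname{Im}\zeta\ge\operatorname{Im}z$. By (15) and (16),
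$$\langle\Gamma\rangle\to\gamma,\qquad\big\langle(\Gamma-\gamma)(\Gamma-\gamma)^\dagger\big\rangle\to0.\tag{19}$$

*The step $\tau\to X$.* Abbreviate $G=G(\Omega)$. Add one more copy, and put $Z=(0\,n)$ and $G_+=G(\Omega+Z)$. By symmetry among the $n$ copies and the resolvent expansion,
$$z\langle G_+\rangle-1=\frac nm\langle ZG_+\rangle,\qquad G_+=G+\frac1mGZG+O(m^{-2}).$$
Here the averages are $m\times m$ matrices, and errors are in operator norm. Averaging over copy $n$ turns $Z$ into $\rho$ acting on copy $0$, and turns $ZGZ$ into $\Gamma$. Therefore
$$z\langle G\rangle-1=\frac nm\rho\langle G\rangle+\frac n{m^2}\langle\Gamma G\rangle+O(1/m).$$
By (19) and Cauchy–Schwarz, $\langle\Gamma G\rangle=\gamma\langle G\rangle+o(1)$. Since $\operatorname{Im}\zeta>0$, we conclude that
$$\langle G\rangle=(\zeta-n\rho/m)^{-1}+o(1).\tag{20}$$
No bound on $mp_i$ was needed.

Take the trace of (20) against $\rho$. The function $\tau/(\zeta-\tau)$ is bounded and continuous, so the limit is the first equation of (1). That equation has only one solution in the upper half-plane. Indeed, its imaginary part shows that every solution has $\int\tau|\zeta-\tau|^{-2}d\mu<1$. Two distinct solutions would give $\int\tau(\zeta-\tau)^{-1}(\zeta'-\tau)^{-1}d\mu=1$, contradicting Cauchy–Schwarz. Thus $\mu$ determines $\zeta$, and hence $\ell$ by Stieltjes inversion.

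For the moment draw $I$ uniformly, keeping the conditional laws given $I$. The triple $(Np_I/m,\ l_J/m,\ K/m)$ is tight by (9), and $K$ is uniform by (5). Let $(\tau,X,S)$ be a subsequential limit. The $i$th diagonal entry of $\langle G\rangle$ is $E[G(l_J)\mid I=i]$, so (20) gives the first formula of (2).

*The step $X\to S$.* Suppose that $\ell$ is continuous at $s$ and that $\ell(s)$ is not an atom of $X$. This excludes only countably many $s$. In probability, and locally uniformly in $x\ne\ell(s)$,
$$\Psi_{\lfloor sm\rfloor}(mx)\to1_{\{x>\ell(s)\}}\exp\Big(-\int_s^1\frac{dt}{x-\ell(t)}\Big).$$
This gives the second formula of (2). The two formulas determine the law of the triple, and (5) gives the limit of the overlaps.

*The oracle weights.* Return to $I\sim p$. By (16),
$$c\,T_\lambda[G]\to z-\zeta=E\frac{\tau}{z-X}\quad\text{in probability.}$$
So $c$ times the conditional law of $l_J/m$ converges vaguely, in probability, to the measure $E[\tau;X\in\cdot\,]$. Mass may escape to infinity, but $1-\Psi_{\lfloor sm\rfloor}(mx)$ vanishes uniformly there by (17). For the same values of $s$ we therefore have
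$$c\sum_{k>sm}q_k=c\,T_\lambda[1-\Psi_{\lfloor sm\rfloor}]\to E[\tau;S>s]=\int_s^1\xi(t)\,dt.$$
Since $q$ is nonincreasing, the interpolated left side is convex in $s$, and its slopes converge. $\square$

We can now prove the main result.

**Proposition 3.** *Let $m\to\infty$ and $N/m^2\to c\in(0,\infty)$.*

*(a) If $\mu_m\to\mu$ weakly, the minimax error among states with spectrum $p$ converges to $\mathcal B(\mu)/c$.*

*(b) The maximum in (3) is attained, and $R_{N,m}\to\Phi(c)$.*

*(c) The estimator (11), with $A\to\infty$ sufficiently slowly, attains both limits.*

Put $\varphi^L(x)=\int_0^L(a-x)_+\,da/a$. This function is continuous and convex, with values in $[0,L]$, and $\varphi^L(x)+\varphi_L(x)$ differs from $x\log x$ by an affine function. With $L=Am$ and $\Delta$ as in Lemma 1, it follows that
$$\frac n{m^2}B_N(p)=\frac\Delta{m^2}+\frac1m\sum_i\varphi^A\Big(\frac{np_i}m\Big)-\frac1mE\sum_k\varphi^A\Big(\frac{x_k}m\Big).$$
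By Proposition 2, the difference of the last two terms tends to
$$\mathcal B_A=E\varphi^A(\tau)-E\varphi^A(\xi(S)).$$
By Lemma 1, every limit point of $cB_N(p)$ thus lies in $[\mathcal B_A,\ \mathcal B_A+(2c+1)/A]$. Conditioning on $S$ shows that $\mathcal B_A=E(\delta-\delta_A)(\tau,\xi(S))$, which increases to $\mathcal B(\mu)$ as $A\to\infty$. This proves (a).

By Proposition 1 and a diagonal choice of $A$, the estimator (11) has error at most $B_N(p)+o(1)$, uniformly in $\rho$. With (12), this gives $R_{N,m}=\sup_pB_N(p)+o(1)$. Every $\mu$ with mean at most $c$ arises as a limit, so (a) gives $\liminf R_{N,m}\ge\sup_\mu\mathcal B(\mu)/c$. Conversely, choose near-maximizing spectra along a subsequence realizing $\limsup R_{N,m}$, and extract a weak limit $\mu^*$. By (a), this upper limit equals $\mathcal B(\mu^*)/c$. This proves (b) and (c). $\square$

For sparse data the variational problem can be evaluated, and a simpler estimator suffices.

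**Proposition 4.** *Let $N\ge m$, $c=N/m^2$ and $\Lambda=\log(1/c)$. If $c$ is below a sufficiently small absolute constant, then*
$$R_{N,m}=\Lambda-\log\Lambda-1+O\Big(\frac{\log\Lambda}\Lambda\Big),$$
*with an absolute implied constant. The same expansion holds for $\Phi(c)$, and for the worst-case error of the add-constant estimator $y_k=\lambda_k+\alpha$ with $\alpha=-mc\log c$.*

For the lower bound, take $r=\lceil\alpha\rceil$ in (13). Since $\alpha\ge\Lambda$, we have $r(m-r)/N=\Lambda+O(1)$ and $\log(m/r)=\Lambda-\log\Lambda+O(1/\Lambda)$. The bound follows.

For the upper bound, use the first equality of (7), with $\sum y_k=N(1+\Lambda)$. Condition on $I$, and put $\tau=Np_I/m$ and $b=m\tau/\Lambda$. The loss in (7) is at most
$$\log\big(\Lambda(1+\Lambda)\big)+1_{\{\lambda_K\le b\}}\big(\Lambda-2\log\Lambda+\log\tau\big)_+.$$
Rows of length at most $b$ have $l_i\le b-i+1$. So when $l_J>b$,
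$$P(\lambda_K>b\mid\lambda,I,J)\ge\prod_{i=1}^m\Big(1-\frac1{l_J-b+i}\Big)=\frac{l_J-b}{l_J-b+m}.$$
By (9), $Y=(l_J-b)/m$ has conditional mean $t=\tau(1-1/\Lambda)$ and variance at most $c$. Hence
$$P(\lambda_K\le b\mid I)\le E\Big[\frac1{1+Y_+}\,\Big|\,I\Big]\le\frac{1+E[\,|Y-t|\mid I\,]}{1+t}\le\frac{1+\sqrt c}{1+t}.$$
Put $a=\Lambda-2\log\Lambda-\log(1-1/\Lambda)$. The maximum over $t>0$ of $(a+\log t)/(1+t)$ is the root $w$ of $w+\log w=a-1$, so
$$w=\Lambda-3\log\Lambda-1+O(\log\Lambda/\Lambda).$$
The error is at most $\log(\Lambda(1+\Lambda))+(1+\sqrt c)w$, as required. The expansion of $\Phi$ follows from Proposition 3. $\square$

These results combine into a statement that does not require $N/m^2$ to converge.

**Corollary.** *As $m\to\infty$, $\ \sup_{N\ge m}\big|R_{N,m}-\Phi(N/m^2)\big|\to0$.*

The function $\Phi$ is nonincreasing because copies can be discarded, and $c\,\Phi(c)$ is nondecreasing by (3). So $\Phi$ is continuous. The proof of Proposition 3 gives $c\,\Phi(c)\le A+(2c+1)/A$ for all $A>0$, so $\Phi(c)\to0$ as $c\to\infty$.

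It suffices to consider sequences along which $N/m^2$ converges in $[0,\infty]$. A finite positive limit is covered by Proposition 3, and the limit zero by Proposition 4. If the limit is infinite, both terms tend to zero, since $\limsup R_{N,m}\le\Phi(c')$ for every fixed $c'$. $\square$

## Discussion

The channel (2) has two stages. The first places an eigenvalue $\tau$ at a position $X$ on the boundary of the Young diagram. The second moves it to a position $S$ in the ordered list of estimated eigenvectors. The optimal eigenvalue to report at that position is the posterior mean $E[\tau\mid S]$, suitably rescaled. The channel itself depends on $\mu$, because the noise affecting one eigenvector is shaped by all the other eigenvalues.

Proposition 4 shows that the rule $-c\log c$ of (*1*) carries over to an unknown basis. One counts $m^2$ parameters in defining $c$, and measures row lengths in units of $m$.

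Three questions remain open. We have not found the maximizing $\mu$ in (3) in closed form, or shown that it is unique. Our compactness arguments give no rate of convergence at fixed $c$. Finally, the estimators measure all $N$ copies jointly, and the corresponding limit for measurements on one copy at a time is not addressed here.
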